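# A Sharp Threshold for Orthogonal Delay Correction in Asynchronous Federated Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OrthoDC rule of Licudi et al. corrects a stale client update by projecting it orthogonally to the drift of the global model, whenever the cosine between the two is at most a threshold $\vartheta$. We ask which thresholds are safe. For strongly convex clients with condition number $\kappa$ and a shared minimiser, the critical value is exactly $\vartheta^*=2\sqrt\kappa/(1+\kappa)$. Below it, small steps converge linearly under every schedule of bounded staleness. Above it, a fixed federation of planar quadratics can be driven to infinity at every small step size. Even below $\vartheta^*$, the tolerable staleness is $\Theta(1/(\eta L\sqrt\kappa))$ for large $\kappa$, a factor of $\sqrt\kappa$ less than with no correction. Without a shared minimiser, no $\vartheta>-1$ is safe. These failures are due to heterogeneity: for identical clients, full orthogonalisation converges on a strictly larger range of step sizes than uncorrected delayed gradient descent.

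## 1 INTRODUCTION

In asynchronous federated learning, a server seeks to minimise

$$\mathcal L(x)=\frac1M\sum_{i=1}^M\mathcal L_i(x)$$

by applying each client's update on arrival. The global model has usually moved since the update was computed, and a *delay correction* tries to account for this drift.

Licudi et al. (2025) propose a correction that needs only an inner product. Their OrthoDC rule deletes the component of the update along the drift if the cosine between them is at most $\vartheta$. The choice $\vartheta=0$ is gradient surgery, and $\vartheta=1$ orthogonalises every stale update. They use both, and find that the better choice depends on the dataset.

The reference direction here is unusual. The drift is a sum of updates that the rule has itself already corrected, so the rule acts on its own output. We ask when this feedback is stable.

**Related Work** To our knowledge, the only guarantee covering OrthoDC is the framework theorem of Licudi et al. (2025). It takes the quality of the correction as a hypothesis (their Assumption 7), together with bounded gradients and unbiased clients. We assume none of these, so our counterexamples do not contradict it.

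The projection at $\vartheta=0$ comes from continual and multi-task learning (Chaudhry et al., 2019; Yu et al., 2020), where the reference is another task's gradient. Related asynchronous methods project the drift against the update (Zhang et al., 2025), damp alignment with the previous gradient (Xu et al., 2026), or compare updates with the server's momentum (Al Asif et al., 2026). The last two support their rules with a bias bound and a local geometric argument, respectively. We know of no sharp stability threshold for such a rule.

Uncorrected delayed gradient descent is much better understood (Arjevani et al., 2020; Koloskova et al., 2022), and its exact stability limit on a scalar quadratic is classical (Levin and May, 1976). Cohen et al. (2021) also use the drift, but only through its length.

**Our Contributions** We determine the worst-case behaviour of OrthoDC at three levels of heterogeneity. Below, $\eta$ is the step size, $\tau$ bounds the staleness, and the losses are $\mu$-strongly convex and $L$-smooth with $\kappa=L/\mu>1$.

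| Clients | No correction | OrthoDC |
|---|---|---|
| Shared minimiser, small $\eta$ | converges | converges if $\vartheta<\vartheta^*$; can diverge if $\vartheta>\vartheta^*$ |
| Shared minimiser, tolerable $\tau$ | $\Theta(1/(\eta L))$ | $\Theta(1/(\eta L\sqrt\kappa))$ for $-1<\vartheta<\vartheta^*$, $\kappa\ge100$ |
| Arbitrary minimisers, small $\eta$ | bounded | can diverge for every $\vartheta>-1$ |
| Identical losses | needs $\eta L<2\sin\frac{\pi}{4\tau+2}$ | $\vartheta=1$ converges if $\eta(L+\tau(L-\mu))<2$ |

Our main tool is a *ratchet lemma*, which turns a temporary movement away from the optimum into permanent divergence.

## 2 BACKGROUND

### 2.1 Orthogonal Delay Correction

**Definition 1 (OrthoDC).** For $\vartheta\in[-1,1]$, an update $g$ and a drift $d$, let

$$\pi(g,d)=\begin{cases}g-\dfrac{\langle g,d\rangle}{\|d\|^2}\,d& d\ne0\text{ and }\langle g,d\rangle\le\vartheta\|g\|\|d\|,\\[1ex] g&\text{otherwise.}\end{cases}$$

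All clients initially hold $x_0\in\mathbb R^n$. At step $t$, client $i_t$ reports an update computed at the model $x_{s_t}$ that it holds, which we call its *anchor*. The server sets

$$g_t=\Delta_{i_t}(x_{s_t}),\qquad d_t=x_t-x_{s_t},\qquad x_{t+1}=x_t+\eta\,\pi(g_t,d_t),\tag{1}$$

and returns $x_{t+1}$ to that client as its new anchor. We write $u_t=x_{t+1}-x_t$. The *uncorrected* iteration has $u_t=\eta g_t$.

**Definition 2 (Bounded Schedule).** The schedule $(i_t)$ is $\tau$-*bounded* if every client reports at least once in every $\tau+1$ consecutive steps. In particular, $t-s_t\le\tau$.

Iteration (1) isolates the correction step of Licudi et al. It uses Euclidean model updates and equal client weights, with no curve fitting or staleness penalty.

### 2.2 Convex Optimisation Preliminaries

**Assumption 1 (Regular Clients).** Each $\mathcal L_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$, and $\Delta_i=-\nabla\mathcal L_i$.

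Put

$$a=\frac{L+\mu}2,\qquad\delta=\frac{L-\mu}2,\qquad\vartheta^*=\frac{\sqrt{\mu L}}{a}=\frac{2\sqrt\kappa}{1+\kappa}.$$

The map $x\mapsto\Delta_i(x)+ax$ is $\delta$-Lipschitz; this restates Nesterov (2004, Theorem 2.1.12). If client $i$ has minimiser $0$ and $g=\Delta_i(x)$, then

$$\|g+ax\|\le\delta\|x\|.\tag{2}$$

Hence $\mu\|x\|\le\|g\|\le L\|x\|$. Squaring (2) gives $-\langle g,x\rangle\ge(\|g\|^2+\mu L\|x\|^2)/(L+\mu)$, and so

$$-\langle g,x\rangle\ge\max\left\{\vartheta^*\|g\|\|x\|,\ \mu\|x\|^2,\ \|g\|^2/L\right\}.\tag{3}$$

Thus $\vartheta^*$ is the cosine of the largest angle between an update and the direction to the minimiser, the operator angle of Gustafson (1968).

The following standard facts provide our baseline.

**Proposition 1 (No Correction).** *Under Assumption 1 and any $\tau$-bounded schedule, the uncorrected iteration*

1. *converges to a shared minimiser, if there is one and $\eta L(2\tau+1)<2$;*
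2. *is bounded for arbitrary minimisers, if $\eta L\le1$ and $\eta L\tau\le1/(2\kappa)$.*

*Proof.* See Appendix A.1. ∎

On the loss $Lx^2/2$, with $\tau+1$ clients in cyclic order, the uncorrected recursion is $x_{t+1}=x_t-\eta Lx_{t-\tau}$. Levin and May (1976) show that it is asymptotically stable if and only if

$$0<\eta L<2\sin\frac{\pi}{4\tau+2}.\tag{4}$$

## 3 THE STABILITY OF ORTHODC

A projected step is orthogonal to the drift, so it satisfies

$$\langle u_t,x_t\rangle=\langle u_t,x_{s_t}\rangle,\qquad\|x_{t+1}-x_{s_t}\|^2=\|d_t\|^2+\|u_t\|^2.\tag{5}$$

The first identity says that its first-order effect on the distance to the optimum can be evaluated at the anchor, whatever the delay. The second says that it always lengthens the drift. This is harmless while the drift points towards the optimum. Once the drift points away, the restoring part of each update counts as a conflict and is deleted, and the remainder can carry the model further out.

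### 3.1 Convergence Analysis

**Theorem 1 (Convergence Below the Threshold).** *Let Assumption 1 hold with a shared minimiser $x^*$, and let $\vartheta<\vartheta^*$. Put $\gamma=\min\{1/2,\ 1-\max(\vartheta,0)/\vartheta^*\}$. If*

$$\eta L\le\gamma\qquad\text{and}\qquad\eta L\tau\le\vartheta^*/4,$$

*then under every $\tau$-bounded schedule,*

$$\|x_t-x^*\|^2\le(1-\gamma\eta\mu)^t\,\|x_0-x^*\|^2.$$

*Proof.* See Appendix A.2. ∎

**Remark.** The proof uses only (2). It therefore covers any local solver that multiplies the distance to $x^*$ by at most $q<1$: take $\Delta_i$ to be its displacement, $a=1$ and $\delta=q$. The condition on the threshold becomes $\vartheta<\sqrt{1-q^2}$.

### 3.2 Divergence Analysis

Our main result shows that the threshold, the order of the staleness bound and the shared minimiser are all necessary.

**Theorem 2 (Divergence).** *Fix $0<\mu<L$ and $\vartheta\in(-1,1]$. In each case below there are finitely many quadratic clients on $\mathbb R^2$ satisfying Assumption 1, an initial model, and $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0]$, some $\tau$-bounded schedule makes $\|x_t\|\to\infty$ exponentially.*

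* **(a)** *If $\vartheta>\vartheta^*$, the clients can share a minimiser, with $\tau$ independent of $\eta$.*
* **(b)** *If $\kappa\ge100$, the clients can share a minimiser, with $\tau\le13/(\eta L\sqrt\kappa)$.*
* **(c)** *If the minimisers may differ, $\tau$ can always be taken independent of $\eta$.*

*Proof.* See Appendix B. ∎

The clients do not depend on $\eta$. They all start from the same model, and all keep participating.

Theorem 1 and part (a) identify $\vartheta^*$ as the exact critical threshold. In particular, $\vartheta=1$ is unsafe for every $\kappa>1$.

Since $\vartheta^*\ge1/\sqrt\kappa$, part (b) matches Theorem 1 up to an absolute constant. For $\kappa\ge100$, $-1<\vartheta<\vartheta^*$ and small $\eta$, every staleness bound up to $1/(4\eta L\sqrt\kappa)$ is safe, and $13/(\eta L\sqrt\kappa)$ is not. By Proposition 1 and (4), the uncorrected limit has order $1/(\eta L)$.

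### 3.3 Identical Clients

Without heterogeneity, orthogonalisation helps. The isotropic part of the curvature changes the gradient only along the drift, and the projection removes that change.

**Theorem 3 (Identical Clients).** *Let all clients have the same loss, satisfying Assumption 1, and let $\vartheta=1$. If*

$$\eta\,\bigl(L+\tau(L-\mu)\bigr)<2,$$

*then $x_t$ converges to the minimiser under every $\tau$-bounded schedule.*

*Proof.* See Appendix A.3. ∎

For $\tau\ge1$ we have $\sin\frac\pi{4\tau+2}\le\frac1{\tau+1}$, so this range strictly contains (4). As $\kappa\to1$, its dependence on $\tau$ disappears. The difficulty in the proof is that the projection might erase almost all of every update, leaving the model stalled away from the optimum.

## 4 A TWO-CLIENT EXAMPLE

The schedules in Theorem 2 are adversarial and use many clients. Divergence also occurs with two clients of equal speed. On $\mathbb R^2$, take $x_0=0$ and

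$$\Delta_1(x)=\begin{pmatrix}1\\0\end{pmatrix}-\begin{pmatrix}1&-2\\-2&5\end{pmatrix}x,\qquad\Delta_2(x)=\begin{pmatrix}-1\\1\end{pmatrix}-\begin{pmatrix}5&-2\\-2&1\end{pmatrix}x.\tag{6}$$

Both Hessians have eigenvalues $3\pm2\sqrt2>0$.

**Proposition 2.** *For the clients (6), the schedule $1,2,1,2,\dots$, every $\vartheta\in[0,1]$ and all sufficiently small $\eta$, iteration (1) diverges exponentially.*

*Proof.* See Appendix C. ∎

Consecutive steps become orthogonal, so each client ends up controlling one coordinate. Each moves its own coordinate towards roughly twice the other's, and neither can pull the other back. By Proposition 1, the uncorrected iterates stay bounded.

## 5 CONCLUSION AND FUTURE WORK

With a shared minimiser, OrthoDC is safe below the cosine of the clients' operator angle and unsafe above it. On ill-conditioned problems, even a safe threshold loses a factor of $\sqrt\kappa$ in staleness tolerance. With arbitrary minimisers no threshold above $-1$ is safe, while for identical clients full orthogonalisation enlarges the range of stable step sizes.

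These are worst-case statements about the correction in isolation, and they are compatible with its reported empirical gains. We have not settled the boundary case $\vartheta=\vartheta^*$, and Theorem 3 gives no rate. Random schedules, and the interaction with learned Bézier paths, also remain open.

---

# Supplementary Materials

## A PROOFS OF CONVERGENCE

Each $d_t$ is a sum of at most $\tau$ of the preceding $\tau$ steps. By $2xy\le x^2+y^2$,

$$\sum_{t\le T}\|d_t\|\|u_t\|\le\tau\sum_{t\le T}\|u_t\|^2.\tag{7}$$

### A.1 Proof of Proposition 1

For part 1, take $x^*=0$. By (3),

$$\|x_{t+1}\|^2\le\|x_t\|^2-(2\eta/L-\eta^2)\|g_t\|^2+2\|d_t\|\|u_t\|.$$

Summing and using (7) shows that $\sum\|g_t\|^2<\infty$. Hence $x_{s_t}\to0$ and $d_t\to0$.

For part 2, let the minimisers have norm at most $\zeta$, and put $R=\max\{\|x_0\|,(2\kappa+1)\zeta\}$. Suppose all iterates up to $x_t$ have norm at most $R$. The map $x\mapsto x+\eta\Delta_i(x)$ is $(1-\eta\mu)$-Lipschitz, and $\|d_t\|\le\eta L\tau(R+\zeta)$. Therefore

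$$\|x_{t+1}\|\le(1-\eta\mu)R+\eta L\zeta+\eta L\|d_t\|\le(1-\eta\mu)R+\eta L\zeta+\tfrac12\eta\mu(R+\zeta)\le R.\qquad∎$$

### A.2 Proof of Theorem 1

Take $x^*=0$. We prove by induction that

$$\|x_{t+1}\|^2\le(1-\gamma\eta\mu)\|x_t\|^2,\qquad\|u_t\|\le2\eta L\|x_t\|.$$

Write $s=s_t$, $g=g_t$, $d=d_t$, $v=\pi(g,d)$ and $A=-\langle g,x_s\rangle$. By the induction hypothesis,

$$\|d\|\le2\eta L\tau\|x_s\|\le\tfrac12\vartheta^*\|x_s\|.$$

So $\|x_s\|\le2\|x_t\|$, and $\|u_t\|\le\eta\|g\|\le2\eta L\|x_t\|$. Also $\|x_t\|\le\|x_s\|$, which forces $\langle d,x_s\rangle\le0$.

If the update is not projected, (3) gives $-\langle v,x_t\rangle\ge A-\|g\|\|d\|\ge A/2$.

If it is projected, write $v=g-c\hat d$, where $\hat d=d/\|d\|$ and $c\le\vartheta\|g\|$. Since $-\|x_s\|\le\langle\hat d,x_s\rangle\le0$, (5) and (3) give

$$-\langle v,x_t\rangle=A+c\langle\hat d,x_s\rangle\ge A-\max(\vartheta,0)\|g\|\|x_s\|\ge\gamma A.$$

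In both cases $\|v\|^2\le\|g\|^2\le LA$ and $A\ge\mu\|x_t\|^2$. Hence

$$\|x_{t+1}\|^2\le\|x_t\|^2-(2\gamma-\eta L)\eta A\le(1-\gamma\eta\mu)\|x_t\|^2.\qquad∎$$

### A.3 Proof of Theorem 3

**Summable steps.** We have $\langle u_t,d_t\rangle=0$ and $\langle g_t,u_t\rangle=\|u_t\|^2/\eta$. Since $\|\nabla\mathcal L(x_t)+g_t-ad_t\|\le\delta\|d_t\|$, smoothness gives

$$\left|\mathcal L(x_{t+1})-\mathcal L(x_t)+\|u_t\|^2/\eta\right|\le\tfrac L2\|u_t\|^2+\delta\|d_t\|\|u_t\|.\tag{8}$$

By hypothesis $1/\eta>L/2+\delta\tau$. Summing (8) and using (7) shows that $\mathcal L(x_t)\le\mathcal L(x_0)$ and $\sum\|u_t\|^2<\infty$. So the iterates are bounded, $\sum\|d_t\|^2<\infty$, and $\sum|\mathcal L(x_{t+1})-\mathcal L(x_t)|<\infty$.

In particular, $\mathcal L(x_t)$ converges. Suppose for a contradiction that its limit exceeds $\min\mathcal L$. Then $\|g_t\|\ge c$ for some $c>0$ and all large $t$, and we consider only such $t$.

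**The iterates converge.** Since $u_t\to0$, eventually $d_t\ne0$. The removed component $g_t-u_t/\eta$ is parallel to $d_t$ and has norm at least $c/2$. Thus

$$d_t=\lambda_t\,(g_t-u_t/\eta),\qquad|\lambda_t|\le2\|d_t\|/c,\tag{9}$$

for some real $\lambda_t$. Moreover,

$$\tfrac c2\|d_t\|\le|\langle g_t,d_t\rangle|\le|\mathcal L(x_t)-\mathcal L(x_{s_t})|+\tfrac L2\|d_t\|^2.$$

The right side is summable, so $\sum\|d_t\|$ and $\sum|\lambda_t|$ are finite.

The client that receives $x_t$ next reports at a step $t^+\le t+\tau$ with $s_{t^+}=t$. As drifts are nonzero, $t^+>t$. Along the *chain* $t,t^+,t^{++},\dots$, the increments of $x$ are drifts, so $x$ converges along it. The chain has bounded gaps and $u_t\to0$, so the whole sequence converges to some $x_\infty$. Put $g_\infty=-\nabla\mathcal L(x_\infty)\ne0$.

**Chains follow the gradient flow.** Let $U_t=\max_{j\ge t}\|u_j\|$, which is positive because drifts are nonzero. Let $\varphi_\lambda$ be the flow of $-\nabla\mathcal L$. It exists for all real $\lambda$ and is $e^{L|\lambda|}$-Lipschitz.

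If $s_j\ge t$, then $|\lambda_j|=O(U_t)$, and (9) gives

$$x_j=\varphi_{\lambda_j}(x_{s_j})+O(|\lambda_j|U_t).$$

Let $\Lambda_t$ be the sum of the $\lambda_j$ over $j=t^+,t^{++},\dots$. Composing along the chain and using $\sum_{j>t}|\lambda_j|\to0$, we obtain

$$x_t=\varphi_{-\Lambda_t}(x_\infty)+o(U_t),\qquad\Lambda_t\to0.$$

Subtracting this from the same formula at $t+1$ gives

$$u_t=(\Lambda_t-\Lambda_{t+1})(g_\infty+o(1))+o(U_t).$$

On the other hand, $\langle u_t,g_\infty\rangle=\|u_t\|^2/\eta+\langle u_t,g_\infty-g_t\rangle=o(U_t)$. Hence $\Lambda_t-\Lambda_{t+1}=o(U_t)$, and so $u_t=o(U_t)$. But $\|u_t\|=U_t>0$ infinitely often, a contradiction. ∎

## B PROOF OF DIVERGENCE

Identify $\mathbb R^2$ with $\mathbb C$. Note that $\pi(cg,cd)=c\,\pi(g,d)$ for complex $c\ne0$, and that $\pi$ is unchanged when $d$ is scaled by a positive number. It is continuous wherever $g,d\ne0$ and their cosine differs from $\vartheta$. All clients in this appendix are quadratic and satisfy Assumption 1.

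### B.1 The Ratchet Lemma

A launch is a way of preparing a finite supply of reports that move the model outwards.

**Definition 3 (Launch).** A *launch* is a pair $v_1,v_2\in\mathbb C$, with $1=\lambda_1v_1+\lambda_2v_2$ for some $\lambda_1,\lambda_2>0$, that has the following property. For all $P\in\mathbb N$ and $D,\varepsilon>0$ there are finitely many *auxiliary* clients and an initial model such that, for each small $\eta$, some $\ell(\eta)$ reports lead to a model $x_\circ\ne0$ satisfying:

* **(L1)** $\arg x_\circ=O(\eta)$, and all minimisers and all iterates so far have modulus at most $4|x_\circ|$.
* **(L2)** There are two disjoint groups of $P$ auxiliary clients, called *pushers*. If the next report of a pusher in group $j$ arrives while $|x-x_\circ|\le D\eta|x_\circ|$, it moves the model by $\eta x_\circ(v_j+e)$ with $|e|\le\varepsilon$.

**Lemma 1 (Ratchet).** *Let $\vartheta>-1$, and suppose a launch exists. Then one of its federations can be enlarged by finitely many clients with minimiser $0$ so that the following holds for some constant $\tau_0$. For all small $\eta$, some $(\ell(\eta)+\tau_0)$-bounded schedule makes $|x_t|\to\infty$ exponentially.*

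*Proof.* We construct the schedule, then analyse its angular and radial motion in turn.

**Step 1: Clients and constants.** Multiplying all losses by a constant and dividing $\eta$ by it leaves the iterates unchanged. We may therefore assume that $\delta\ge7$ and $-a/\sqrt{a^2+49}<\vartheta$.

Add $N$ *ratchet* clients of each of three types, with minimiser $0$ and Hessians

$$\begin{pmatrix}a&-b_j\\-b_j&a\end{pmatrix},\qquad(b_1,b_2,b_3)=(6,-5,-7).$$

At $x=1$, type $j$ reports $-a+\mathrm ib_j$. Choose $m_0\in(0,1/10]$ so small that, for $|m|\le m_0$, its cosine with $1+\mathrm im$ is less than $\vartheta$ and

$$\pi(-a+\mathrm ib_j,\,1+\mathrm im)=\tilde b\,(-m+\mathrm i),\qquad\tilde b=\frac{b_j+am}{1+m^2},\qquad|\tilde b-b_j|\le\frac1{20}.\tag{10}$$

Put $K=\lceil10L\rceil\ge140$, $G=K+16$ and $R_0=(2K+10)/m_0$.

By simultaneous approximation of $\lambda_1$ and $\lambda_2$, there are positive integers $n_1,n_2$ such that $V=n_1v_1+n_2v_2$ has $\operatorname{Re}V\ge3$ and $|\operatorname{Im}V|<m_0/2$. A *push* consists of reports from $n_1$ unused pushers of group 1 and $n_2$ unused pushers of group 2. Put $K'=(n_1+n_2)K$.

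Since the harmonic series diverges, we can fix $N\ge R_0$ with

$$\sum_{p=2K+1}^{N-1}\frac8{R_0+3K+(K'+1)Gp}\ \ge\ R_0+3K.\tag{11}$$

An integer $P_0$, depending only on these constants, is fixed in Step 4. Apply Definition 3 with

$$P=3N+(P_0+2GN)(n_1+n_2+1),\qquad D=2KP,\qquad(n_1+n_2)\varepsilon<m_0/2-|\operatorname{Im}V|.$$

No constant depends on $\eta$, and we take $\eta$ small last.

**Step 2: The schedule.** After the launch, use the coordinate $z=\eta^{-1}\log(x/x_\circ)$. Write $r=\operatorname{Re}z$, and let $w$ be $\operatorname{Im}z$ shifted by a constant. There are three phases.

1. Every ratchet client reports once.
2. There are $P_0$ pushes. The shift is chosen so that $w=-3$ afterwards.
3. *Regular steps* $k=1,2,\dots$ follow. Each uses type 1 if $w<0$, type 2 if $0\le w\le3$, and type 3 if $w>3$. Within each type, clients report in cyclic order.

In phase 3, we insert a push after each of the first $2GN$ regular steps. After every $3GN$-th regular step, we insert one report from an auxiliary client, taking these clients in cyclic order. We call such a report a *kick*.

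Let $z_k$ and $z'_k$ be the positions just before and just after regular step $k$, with coordinates $r_k,w_k$ and $r_k',w_k'$. Let $R_k+\mathrm iW_k$ be $z_k$ minus the position of the reporting client's anchor. Let $\sigma(k)$ be that client's previous regular step, if there is one; the anchor is then $z'_{\sigma(k)}$.

We prove by induction over reports that each moves $z$ by at most $K$, and that every regular step satisfies

$$R_k\ge R_0,\qquad|W_k|\le m_0R_k.\tag{12}$$

Steps 3 and 4 use these statements only for earlier reports.

**Step 3: Angular motion.** The last push ends within $P$ reports of the launch, so (L2) applies to every push. A push therefore raises $r$ by between $2$ and $K'$, and changes $w$ by at most $m_0/2\le0.05$.

Consider a regular step satisfying (12), at which $w$ and the anchor's age are bounded independently of $\eta$. Both bounds follow from the rest of this step. By (L1), the model and the anchor have argument $O(\eta)$, so

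$$g_t/x_t=-a+\mathrm ib_j+O(\eta),\qquad d_t/(\eta x_t)=R_k+\mathrm iW_k+O(\eta).$$

By (10),

$$z'_k-z_k=\tilde b\,(-W_k/R_k+\mathrm i)+O(\eta).\tag{13}$$

The step thus changes $r$ by at most $1$. With or without a subsequent push, it changes $w$ by $b_j$ up to an error of $0.15$.

Call step $k$ *settled* if

$$w_k\in I:=[-4.5,-1.5]\cup[1.25,4.75].$$

Types 1, 2 and 3 map their respective parts of $I$ into $[1.35,4.65]$, $[-3.9,-1.85]$ and $[-4.15,-2.1]$. So $I$ is invariant between kicks, and every settled step reverses the sign of $w$.

A kick from $I$ leaves $|w|\le K+5$. Within $K-4$ regular steps, $w$ then enters $[0,6.15]$. The next four steps take it successively into

$$[-5.15,-0.7],\qquad[0.7,5.45],\qquad[-4.45,-1.4],\qquad[1.4,4.75]\subset I.$$

Hence $|w|\le K+5$ throughout phase 3, and only the $K$ steps after a kick can be unsettled.

Among settled steps, every second one has type 1. A step of type 2 and the following step together raise $w$ by at least $0.7$. With type 3 in place of type 2, they lower it by at least $0.7$. Neither pair can occur four times in a row, so any eight consecutive settled steps without a kick include all three types.

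It follows that any $G$ consecutive regular steps include all three types. Therefore $\sigma(k)$ exists for $k>GN$, and $k-\sigma(k)\le GN$ whenever it exists. After the launch, every client thus reports at intervals bounded by a constant $\tau_0$.

Call step $k$ *good* if both $k$ and $\sigma(k)$ are settled. These two steps have the same type, so $w_k$ and $w'_{\sigma(k)}$ lie in opposite components of $I$. Then $W_k$ has the opposite sign to $b_j$, and $|W_k|\ge2$. As $R_k$ is bounded independently of $\eta$, (13) gives

$$r'_k-r_k\ge8/R_k\qquad\text{at every good step.}\tag{14}$$

**Step 4: Radial motion.** We verify (12) at step $k$. If $\sigma(k)$ exists, then $|W_k|\le2K+10=m_0R_0$, so it suffices to show $R_k\ge R_0$.

*Case 1: $\sigma(k)$ does not exist.* Then $k\le GN$, and the anchor lies within $3NK$ of the position at the end of phase 1. Every regular step so far was followed by a push. Hence

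$$R_k\ge2P_0-3NK,\qquad|W_k|\le m_0P_0/2+3NK+8.$$

Fix $P_0$ large enough that these imply (12).

*Case 2: $\sigma(k)$ exists and $k\le2GN$.* Since the anchor was issued there have been at least $N$ pushes, and fewer regular steps than pushes. So $R_k\ge N\ge R_0$.

*Case 3: $k>2GN$.* Consider the window of reports strictly between steps $\sigma(k)$ and $k$. Every regular step $l$ in it has $\sigma(l)>k-2GN$. At most $K$ steps in $[k-2GN,k]$ are unsettled, and $\sigma$ is injective, so at most $2K$ regular steps in the window are not good. The window also contains at most one kick. The decreases of $r$ within it therefore total at most $3K$.

Let $k_1>\dots>k_{N-1}$ be the steps in the window of the same type as $k$. Then $r_{k_p}\le r_k+3K$. By the cyclic order, $\sigma(k_p)$ is the $p$-th step of this type before $\sigma(k)$, so $\sigma(k)-\sigma(k_p)\le Gp$. A regular step and any insertion after it move $r$ by at most $K'+1$. Thus

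$$R_{k_p}=r_{k_p}-r'_{\sigma(k_p)}\le R_k+3K+(K'+1)Gp.$$

Suppose $R_k<R_0$. Summing (14) over the good steps $k_p$ gives

$$R_k\ge\sum_{p=2K+1}^{N-1}\frac8{R_0+3K+(K'+1)Gp}-3K\ge R_0$$

by (11), a contradiction. This proves (12).

**Step 5: Conclusion.** By (12), $r_k\ge r_{\sigma(k)}+R_0-1$ whenever $\sigma(k)$ exists, and $k-\sigma(k)\le GN$. So $r$ is bounded below independently of $\eta$, and it grows at least linearly.

It remains to bound the size of the next report. Every anchor either dates from the launch or is at most $\tau_0$ reports old. By (L1) and the lower bound on $r$, all anchors and minimisers have modulus at most $(4+o(1))|x_t|$ as $\eta\to0$. Hence $|g_t|\le(8+o(1))L|x_t|$, and the report moves $z$ by at most $K$. This closes the induction.

Since $|x|=|x_\circ|e^{\eta r}$, the model diverges exponentially. ∎

### B.2 Proof of Theorem 2

By Lemma 1, it suffices to construct a launch in each case. Put $\rho=\sqrt{\mu L}$ and $\alpha=\arccos\vartheta^*$.

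For $p\ne0$ and $|\phi|\le\alpha$, let $C(p,\phi)$ be the client with minimiser $0$ and Hessian

$$x\mapsto ax+(\rho e^{\mathrm i\phi}-a)\,(p/\bar p)\,\bar x.$$

This map is symmetric, with eigenvalues $a\pm|\rho e^{\mathrm i\phi}-a|$. They lie in $[\mu,L]$, because $a\cos\phi\ge\rho$ gives $|\rho e^{\mathrm i\phi}-a|^2\le a^2-\rho^2=\delta^2$. At $p$, the client reports $-\rho e^{\mathrm i\phi}p$.

We steer the model by letting one client report repeatedly. All its reports after the first have zero drift, so they are uncorrected.

**Part (a).** Since $\cos\alpha<\vartheta$, we can choose $\beta\in(0,\alpha)$ with $\cos(\alpha-\beta)<\vartheta$. Write $e^{\mathrm i\beta}=c_1e^{\mathrm i\alpha}+c_2e^{-\mathrm i\beta}$ with $c_1,c_2>0$.

Let the two groups of pushers be copies of $C(1,\alpha)$ and $C(1,-\alpha)$. Start at $x_0=1$ and, for a large constant $T$, proceed as follows.

1. A further copy of $C(1,\alpha)$ reports $\lfloor c_1T\rfloor$ times.
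2. Each pusher of group 2 reports once.
3. A copy of $C(1,-\beta)$ reports $\lfloor c_2T\rfloor$ times.

The length $\ell$ is independent of $\eta$, and (L1) holds. Group 1 still holds $x_0$. For small $\eta$, in the region specified by (L2), the drifts of the two groups divided by $\eta$ are

$$-\rho Te^{\mathrm i\beta}+O(P+D)\qquad\text{and}\qquad-\rho c_2Te^{-\mathrm i\beta}+O(P+D),$$

with implied constants independent of $T$. Their updates are $-\rho e^{\pm\mathrm i\alpha}+O(\eta)$.

For large $T$, both cosines are close to $\cos(\alpha-\beta)<\vartheta$, so both updates are projected. The results are arbitrarily close to

$$v_{1,2}=\rho\sin(\alpha-\beta)\,(\sin\beta\mp\mathrm i\cos\beta).$$

As $v_1+v_2$ is a positive real, this is a launch.

**Part (b).** By part (a), we may assume $\vartheta\le\vartheta^*$. Put $T=4.2/(L\sqrt\kappa)$ and $\psi=\arctan\tanh(\delta T)$. For $\kappa\ge100$ we have $2.079/\sqrt\kappa\le\delta T\le0.21$. Using $\tanh y\ge y-y^3/3$,

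$$\tan\psi>\frac{2.04}{\sqrt\kappa}>\frac{2\sqrt\kappa}{\kappa-1}=\cot\alpha.$$

Hence $\pi/2<\alpha+\psi<\pi$.

Use two steering clients with minimiser $0$ and Hessians $\left(\begin{smallmatrix}a&\pm\delta\\\pm\delta&a\end{smallmatrix}\right)$. Under their gradient flows, the slope $m=\tan\arg x$ obeys $\dot m=\mp\delta(1-m^2)$.

Starting from $p_1=e^{\mathrm i\psi}$, the first flow reaches a point $p_2$ of argument $-\psi$ at time $2T$. From there, the second flow reaches a positive real $\xi$ after a further time $T$. The modulus decreases throughout, by a total factor of at most $e^{3LT}\le e^{1.26}<4$.

Let the pushers be copies of $C(p_1,\alpha)$ and $C(p_2,-\alpha)$. Start at $x_0=p_1$.

1. The first steering client reports $\lfloor2T/\eta\rfloor$ times.
2. Each pusher of group 2 reports once.
3. The second steering client reports until $\arg x\ge0$.

Apart from $P+1$ reports of size $O(\eta)$, these are Euler steps for the two flows. So $x_\circ\to\xi$, (L1) holds, and $\ell(\eta)=(3T+o(1))/\eta$.

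As $\eta\to0$, the anchors of the two groups tend to $p_1$ and $p_2$. Their updates tend to

$$h_1=-\rho e^{\mathrm i\alpha}p_1,\qquad h_2=-\rho e^{-\mathrm i\alpha}p_2.$$

Since $\pi/2<\alpha+\psi<\pi$, these have positive real parts and imaginary parts of opposite signs. So $1$ is a positive combination of them.

We also have $|\xi-p_j|\le|p_j|$, because $\xi\le|p_j|$ and $\cos\psi\ge1/2$. Therefore

$$\langle h_j,\xi-p_j\rangle>-\langle h_j,p_j\rangle=\vartheta^*|h_j||p_j|\ge\vartheta^*|h_j||\xi-p_j|.$$

Neither update is projected, and $v_j=h_j/\xi$ is a launch. Finally, $3T=12.6/(L\sqrt\kappa)$, so $\ell(\eta)+\tau_0\le13/(\eta L\sqrt\kappa)$ for small $\eta$.

**Part (c).** By part (a), we may assume $\vartheta<1$. Give every auxiliary client the loss $\frac L2|x-2|^2$, and start at $x_0=1$. One client reports $T$ times, while the pushers keep the anchor $x_0$.

Each pusher has update $L$, and its drift divided by $\eta$ is $LT+O(D)$ for small $\eta$. For a large constant $T$, the cosine exceeds $\vartheta$, so the update is not projected. Thus $v_1=v_2=L$ is a launch, with $\ell=T$. ∎

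## C DETAILS OF THE EXAMPLE

We prove Proposition 2. Let $e_1,e_2$ be the standard basis. Under the alternating schedule, $s_t=t-1$ and $d_t=u_{t-1}$ for $t\ge1$.

Directly, $u_0=\eta e_1$, $u_1=\eta e_2$ and $g_2=(1-\eta,2\eta)$. So $u_2$ equals either $\eta(1-\eta,0)$ or $\eta g_2$, depending on $\vartheta$. Rotate the axes by $O(\eta)$ so that the first points along $u_2$. This changes the Hessian entries by $O(\eta)$.

Assign axis $i$ to client $i$. For $t\ge2$, let $\xi_t$ be the component of $g_t$ on the reporting client's axis, and let $\chi_t$ be the other component. Put $\xi_1=1$. Then

$$\xi_2,\xi_3=1+O(\eta),\qquad\chi_2\in\{0,2\eta\},\qquad\chi_3=-1+O(\eta).$$

Write $\omega_t=\xi_t/\xi_{t-1}$. We show by induction that $\omega_t\in[2/3,3/2]$ for $t\ge2$, and that $\chi_t<0$ for $t\ge3$. These imply that every update from $t=3$ onwards conflicts with the drift, so $u_t$ is $\eta\xi_t$ times the reporting client's axis.

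For $t\ge4$, the reporting client's last two anchors differ by $u_{t-3}+u_{t-2}$. By (6),

$$\xi_t=\xi_{t-2}+\eta\,(2\xi_{t-3}-\xi_{t-2})+O(\eta^2\xi_{t-2}),$$

$$\chi_t=\chi_{t-2}+\eta\,(2\xi_{t-2}-5\xi_{t-3})+O(\eta^2\xi_{t-2}),$$

with absolute implied constants.

At $t=4$, these give $\omega_4=1+O(\eta)$ and $\chi_4\le-\eta+O(\eta^2)<0$. For $t\ge5$, the bound $\omega_{t-2}\le3/2$ gives $\chi_t<\chi_{t-2}<0$.

Now divide the first recursion by $\xi_{t-2}$, and compare it with the same identity at $t-1$. Since $\omega_{t-2}\omega_{t-3}=1+O(\eta)$, we obtain

$$\omega_t=\omega_{t-2}+2\eta\,(1-\omega_{t-2}^2)+O(\eta^2).$$

For small $\eta$, the map $\omega\mapsto\omega+2\eta(1-\omega^2)$ is increasing on $[2/3,3/2]$ and moves both endpoints inwards by more than $\eta$. This completes the induction.

Finally, $\xi_t/\xi_{t-2}\ge1+\eta/3-O(\eta^2)\ge1+\eta/4$. Both coordinates of $x_t$ therefore grow exponentially. ∎
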